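# A correction and a short proof of a stability theorem for networked control systems with not necessarily UGES protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi, Noroozi, de Ruiter and Geiselhart stated a practical stability theorem for nonlinear networked control systems with a deadband and a waiting time that is recomputed at each transmission. We show that the theorem is false as printed: its hypotheses allow periodic solutions of arbitrarily large amplitude. We then give a short proof of a corrected statement. The original waiting times are valid if the protocol gain $\sigma$ has a nonincreasing ratio $\sigma(s)/s$, as both gains in that paper do, or if the chosen contraction factors satisfy the product bound on which the original argument relies. For general gains and factors, half of the original waiting time is valid. The resulting ultimate bound applies to the Lyapunov function of the state and does not depend on the minimum time between transmissions. All three cases follow from one estimate on a single transmission interval.

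## I. Introduction

In the emulation approach to networked control systems (NCSs), stability is certified by bounding the maximum allowable transmission interval (MATI). Explicit bounds for uniformly globally exponentially stable (UGES) protocols were obtained in [2] and improved in [3]. Protocols that are only asymptotically stable, including modified Try-Once-Discard (TOD) and Round Robin (RR) protocols, were treated in [4].

The main result of [1], Theorem 7 there, evaluates the formula of [3] at every transmission, using the current contraction factor $\lambda_j$ of the protocol, and adds a deadband. Later work on varying intervals includes self-triggered sampling with a full reset of the error [7] and conditions on the average interval [8]. We know of no later proof or correction of the theorem of [1].

Our aim is a simpler proof of that theorem. **It cannot be proved at its printed strength, because it is false.** Our first contribution is an explicit counterexample (Proposition 6), which excludes every finite ultimate bound.

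Our second contribution is a short proof under any one of three additional conditions (Theorem 2). The first is that $\sigma(s)/s$ is nonincreasing, which holds for both protocol gains in [1]. The second is the product bound on the $\lambda_j$ that the proof in [1] uses implicitly. The third shortens the admissible waiting time by less than one half and asks nothing more of the protocol. The ultimate bound must also be read as a bound on $V(x)$ rather than on $|x|$ (Remark 5).

The simplification comes from subtracting the deadband level *inside* the Lyapunov function. The deadband then contributes no additive error from one interval to the next, so there is no geometric series to sum.

Several ingredients are borrowed. The Riccati clock and the completion of the square are from [3]. The freedom to rescale both endpoints of the clock appears in [5, Section IV-B]. A positive part in the Lyapunov function, without the subtracted level, is used in [6] and [1]. Building a new Lyapunov function by integrating a monotone gain is a familiar device; see [9].

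Sections II and III fix the notation and recall the claim of [1]. Section IV examines the two protocol gains. Section V states the corrected theorem, Section VI gives the counterexample, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

We write $s_+:=\max\{s,0\}$ and use the standard classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KLL}$. Hybrid solutions are understood as in [10]. A solution has domain $E$ and jump times $t_1\le t_2\le\cdots$, and $t_0:=0$.

We use one fact from nonsmooth analysis [11, Theorem 2.5.1 and its corollary]. If $U$ is locally Lipschitz and $N$ is a null set containing its points of nondifferentiability, then its Clarke derivative is
$$U^\circ(z;y)=\limsup_{z'\to z,\ z'\notin N}\langle\nabla U(z'),y\rangle .$$
Along an absolutely continuous curve, $\frac{d}{dt}U(z(t))\le U^\circ(z(t);\dot z(t))$ almost everywhere. Hence a gradient inequality with continuous data that holds at almost every point also holds along each solution at almost every time.

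## III. Problem Statement

Let $x$ be the state of the plant and controller, and let $e=(e_1,\dots,e_\ell)$ be the network-induced error. For $d\ge0$, put $E_d:=\{e:|e_i|\le d/\ell\text{ for all }i\}$, and let $\tilde E_d$ be the closure of its complement. After $j$ transmissions, the NCS of [1] obeys
$$
\begin{aligned}
(\dot x,\dot e,\dot\tau,\dot\kappa)&=(f(x,e),\,g(x,e),\,1,\,0), &&\tau\in[0,T_j]\ \text{ or }\ e\in E_d,\\
(x,e,\tau,\kappa)^+&=(x,\,h(\kappa,e),\,0,\,\kappa+1), &&\tau\ge T_j\ \text{ and }\ e\in\tilde E_d .
\end{aligned}\tag{1}
$$
As usual for this model, $f$ and $g$ are continuous. The initial values $x_0$, $e_0$, $\tau(0,0)\ge0$ and $\kappa(0,0)\in\mathbb Z_{\ge0}$ are arbitrary.

**Assumption 1** ([1, Assumption 6]). There are nonnegative functions $V(x)$, $W(\kappa,e)$ and $H(x)$, with $V$ and $W(\kappa,\cdot)$ locally Lipschitz and $H$ continuous. There are also $\underline\alpha_x,\overline\alpha_x,\underline\alpha_e,\overline\alpha_e\in\mathcal K_\infty$, constants $L,\gamma,\eta>0$, and $\sigma\in\mathcal K$ with $\sigma(s)<s$ for $s>\underline\alpha_e(d)$, such that
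$$\underline\alpha_x(|x|)\le V(x)\le\overline\alpha_x(|x|),\qquad \underline\alpha_e(|e|)\le W(\kappa,e)\le\overline\alpha_e(|e|),\tag{2}$$
$$\langle\nabla V,f\rangle\le-\eta V-H^2+(\gamma^2-\eta)W^2,\qquad \langle\partial W/\partial e,g\rangle\le LW+H,\tag{3}$$
$$W(\kappa+1,h(\kappa,e))\le\sigma(W(\kappa,e))\quad\text{for } e\in\tilde E_d.\tag{4}$$
The inequalities in (3) are required for almost all $x$ and almost all $e$, respectively, and for all values of the other variables.

With $q(s):=\gamma s^2+2Ls+\gamma$, the MATI bound of [3] is
$$\mathcal T(\lambda):=\int_\lambda^{1/\lambda}\frac{ds}{q(s)}=2\int_1^{1/\lambda}\frac{ds}{q(s)}=2\int_0^{\frac{1-\lambda}{1+\lambda}}\frac{dz}{\gamma+L+(\gamma-L)z^2}.\tag{5}$$
The two equalities come from the substitutions $s\mapsto1/s$ and $s=(1+z)/(1-z)$. For $\gamma=L$, the last expression equals $\frac1L\frac{1-\lambda}{1+\lambda}$. For $\gamma>L$, the double-angle formula gives
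$$\mathcal T(\lambda)=\frac1{Lr}\arctan\frac{r(1-\lambda)}{\frac{2\lambda}{1+\lambda}\left(\frac\gamma L-1\right)+1+\lambda},\qquad r:=\sqrt{|(\gamma/L)^2-1|},$$
and for $\gamma<L$ it gives the same expression with $\operatorname{artanh}$. Thus (5) is exactly the function $\mathcal T(\gamma,L,\lambda)$ of [1].

For $j\ge1$, let $w_j$ be the value of $W$ at $(t_j,j-1)$, just before the $j$th transmission. The rule of [1] selects $\lambda_j\in(0,1)$ and $T_j$ with
$$\lambda_j\ge\sigma(w_j)/w_j\quad(j\ge1),\qquad 0<T_j\le\mathcal T(\lambda_j)\quad(j\ge0).\tag{6}$$
The quotient presupposes $w_j>0$, which is automatic for $d>0$. The rule in [1] also asks that $\lambda_0\ge\sigma(W(0,e_0))/W(0,e_0)$. Our proof does not need this condition, and our counterexample satisfies it.

Theorem 7 of [1] asserts that, under these hypotheses, there are $\beta\in\mathcal{KLL}$ and $\delta$ such that
$$|x(t,j)|\le\max\{\beta(|(x_0,e_0)|,t,j),\,\delta\}\qquad\text{for all }(t,j)\in E,\tag{7}$$
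$$\delta\le\frac{2\lambda_{\max}(\gamma^2-\eta)\,\overline\alpha_e^2(d)}{\lambda_{\min}\,\eta\,(1-\exp(-\eta\epsilon))}.\tag{8}$$
This statement presupposes positive constants $\lambda_{\min}$, $\lambda_{\max}$ and $\epsilon$ with
$$\lambda_{\min}\le\lambda_j\le\lambda_{\max}\le1\quad(j\ge0),\qquad t_{j+1}-t_j\ge\epsilon\quad(j\ge1).\tag{9}$$

## IV. Protocol Gains

The property of the protocol that matters below is the monotonicity of $\sigma(s)/s$. The gains given in [1] for the modified TOD and RR protocols can be written as
$$\frac{\sigma_{\rm TOD}(s)}{s}=\sqrt{1-\min\Big\{\frac{s}{\ell^{3/2}},\frac1\ell\Big\}},\qquad \frac{\sigma_{\rm RR}(s)}{s}=\sqrt{1-\min\Big\{\frac{s^2}{4\ell^{4}},\frac1\ell\Big\}}.$$
Both ratios are nonincreasing, and so is the ratio of any linear gain. For all these gains, condition (a) of the next theorem holds automatically.

## V. Stability Properties of the NCS

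Set
$$\bar d:=\overline\alpha_e(d),\qquad b:=\frac{2(\gamma^2-\eta)_+\,\bar d^{\,2}}{\eta},\qquad\theta:=\frac{\lambda_{\min}}{\lambda_{\max}},\qquad \mu:=\eta\min\Big\{\frac12,\frac{\lambda_{\min}^2}{\gamma}\Big\}.$$

**Theorem 2.** *Let Assumption 1 hold, and consider a solution of (1) that satisfies (6) and (9). Suppose that at least one of the following holds:*

- *(a) $\sigma(s)/s$ is nonincreasing on $(0,\infty)$;*
- *(b) $\prod_{j\ge1}\max\{1,\lambda_j/\lambda_{j-1}\}\le\lambda_{\max}/\lambda_{\min}$;*
- *(c) $T_j\le\frac12\mathcal T(\lambda_j^2)$ for all $j$.*

*Then (7) holds with*
$$\underline\alpha_x(\delta)=\frac b\theta=\frac{2\lambda_{\max}(\gamma^2-\eta)_+\,\overline\alpha_e^2(d)}{\lambda_{\min}\,\eta},\tag{10}$$
$$\underline\alpha_x(\beta(s,t,j))=\frac1\theta\Big(\overline\alpha_x(s)+\frac{\gamma\,\overline\alpha_e^2(s)}{\lambda_{\min}^2}\Big)\exp\Big(-\frac{\theta\mu}2\,(t+\epsilon j-\epsilon)\Big).$$

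Condition (b) holds for every monotone sequence, so it covers the fixed-parameter rule of [1, Remark 8]. Since $\mathcal T$ is decreasing, (c) holds whenever $T_j\le\frac12\mathcal T(\lambda_j)$. The factor $1/(1-\exp(-\eta\epsilon))$ of (8), which diverges as $\epsilon\to0$, does not appear in (10).

The proof rests on one lemma. Along the solution, write
$$v:=V(x),\qquad w:=W(\kappa,e),\qquad p:=\gamma\,(w^2-\bar d^{\,2})_+ .$$
Put $w_0:=w(0,0)/\lambda_0$. For $j\ge0$, put $v_j:=v(t_j,j)$ and $p_j:=\gamma(w_j^2-\bar d^{\,2})_+$. When $j\ge1$, these are the values of $v$ and $p$ at $(t_j,j-1)$. By (4), (6) and the choice of $w_0$,
$$w(t_j,j)\le\lambda_jw_j\qquad(j\ge0).\tag{11}$$

**Lemma 3.** *Let Assumption 1, (6) and (9) hold, and fix $j$. If $a\in(0,1]$ and $T_j\le\int_a^{a/\lambda_j^2}ds/q(s)$, then at every $(t,j)\in E$,*
$$v+ap\le\max\big\{\exp(-\mu(t-t_j))\,(v_j+ap_j),\ b\big\}.\tag{12}$$

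By (5), the choice $a=\lambda_j$ is always admissible, and $a=1$ is admissible under (c). If $a$ does not depend on $j$, then (12) chains across transmissions without loss, and the theorem follows at once.

**Remark 4.** The proof in [1] uses $V+(\gamma\phi_jW^2)_+$, where $\phi_j$ is a Riccati clock. At a jump it invokes $\phi_j(\tau)\ge\lambda_j$, which can fail when the deadband has postponed the transmission. Lemma 3 covers postponed transmissions with no further argument. The proof in [1] then bounds the accumulated jump factors $\max\{1,\lambda_j/\lambda_{j-1}\}$ by $\lambda_{\max}/\lambda_{\min}$. This is condition (b), which does not follow from (6).

**Remark 5.** The function $\underline\alpha_x$ in (10) cannot be omitted. Take $\ell=1$, $d>0$, $f=-x+e$, $g=0$, $h=e/2$ and $\lambda_j\equiv1/2$. For every $k>0$, Assumption 1 holds with $V=k^2x^2$, $W=k|e|$, $H=0$, $\sigma(s)=s/2$, $\eta=L=1$ and $\gamma^2=2$. There is a solution with $x\equiv e\equiv d/2$, yet the right side of (8) tends to zero with $k$. Formula (10) gives $\delta=\sqrt2\,d$ for every $k$.

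## VI. Illustrative Example

The following system shows that Assumption 1, (6) and (9) alone do not imply (7). Both $x$ and $e$ are scalar, and $\ell=1$.

Let $\sigma(0)=0$, and let $\sigma$ interpolate linearly between the values
$$\sigma(13\cdot20^n)=20^n,\qquad\sigma(14\cdot20^n)=10\cdot20^n,\qquad\sigma(15\cdot20^n)=11\cdot20^n\qquad(n\in\mathbb Z).$$
Let $H$ be the even continuous function with $H(0)=0$ that equals $20^n$ on $[50\cdot20^n,\,200\cdot20^n]$ for each $n\in\mathbb Z$ and is affine between these intervals. With $m:=1496/15$, define
$$f(x,e):=\frac{\min\{e^2,x^2\}-mH^2(x)}{2x},\qquad g(x,e):=H(x),\qquad h(\kappa,e):=\operatorname{sgn}(e)\,\sigma(|e|),\tag{13}$$
and $f(0,e):=0$.

**Proposition 6.** *For every $d\ge0$, the system (1), (13) satisfies Assumption 1. It has solutions along which $x$ is periodic and arbitrarily large. These solutions obey (6) and the condition of [1] on $\lambda_0$, and they satisfy (9) with $\lambda_{\min}=1/13$, $\lambda_{\max}=11/15$ and $\epsilon=3$. Consequently, (7) fails for every $\beta\in\mathcal{KLL}$ and every $\delta$.*

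In this example, one strong contraction permits a long wait, and the two weak contractions that follow keep the error large.

The example also fits the plant and controller model from which [1] derives (1). Use $f$ as the controller dynamics and $g$ as the holding function for the transmitted output. Take the plant $\dot x_p=-x_p$ with zero output, and add $x_p^2$ to $V$.

## VII. Conclusions

Recomputing the MATI from the latest contraction factor does not by itself ensure practical stability. Under Assumption 1 and (9), it does so when $\sigma(s)/s$ is nonincreasing, when the factors satisfy (b), or when the waiting times are shortened as in (c). A single estimate proves all three cases and removes the minimum inter-transmission time from the ultimate bound. The three conditions are sufficient, and we do not claim that they are necessary.

## Appendix

**Proof of Lemma 3.** Let $\phi$ start from $\phi(t_j)=a/\lambda_j^2$, follow $\dot\phi=-q(\phi)$ until it reaches $a$, and then stay at $a$. By hypothesis, the descent lasts at least $T_j$. Any flow after the descent therefore has $\tau>T_j$, hence $e\in E_d$ and $w\le\bar d$.

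Consider the locally absolutely continuous function
$$R:=v+\gamma\,(\phi w^2-a\bar d^{\,2})_+ .$$
We have $R\ge v+ap$ because $\phi\ge a$, and $R(t_j)\le v_j+ap_j$ by (11). At almost every $t$, one of two cases applies.

i) Suppose $\phi w^2>a\bar d^{\,2}$. Then $\phi$ is still descending, and (3) gives
$$
\begin{aligned}
\dot R&\le-\eta v-H^2+(\gamma^2-\eta)w^2+2\gamma\phi w(Lw+H)-\gamma q(\phi)w^2\\
&=-\eta(v+w^2)-(H-\gamma\phi w)^2\ \le\ -\mu R,
\end{aligned}
$$
since $R\le v+\gamma\lambda_{\min}^{-2}w^2$.

ii) Suppose $\phi w^2\le a\bar d^{\,2}$. Then $w\le\bar d$. The nonnegative function $R-v$ vanishes at $t$, so its derivative there is zero. By (3), $\dot R=\dot v\le-\eta R+\eta b/2$.

In both cases, $\dot R\le-\mu R$ whenever $R>b$. Hence $R(t)\le\max\{\exp(-\mu(t-t_j))R(t_j),\,b\}$, which gives (12). $\square$

**Proof of Theorem 2.** It suffices to show that
$$v(t,j)\le M(t)/\theta,\qquad\text{where } M(t):=\max\{\exp(-\theta\mu t)(v_0+p_0),\,b\}.\tag{14}$$
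Indeed, (2) gives $v_0+p_0\le\overline\alpha_x(|x_0|)+\gamma\lambda_{\min}^{-2}\overline\alpha_e^2(|e_0|)$. Also, (9) gives $t\ge\epsilon(j-1)$, so $t\ge(t+\epsilon j-\epsilon)/2$.

*Conditions (b) and (c).* Apply Lemma 3 with $a=a_j$, where $a_j:=\lambda_j$ under (b) and $a_j:=1$ under (c). Replacing $a_{j-1}$ by $a_j$ multiplies $v_j+a_{j-1}p_j$ by at most $\max\{1,a_j/a_{j-1}\}$. By induction on $j$,
$$v+a_jp\le M(t)\prod_{i=1}^j\max\{1,a_i/a_{i-1}\}\le M(t)/\theta .$$

*Condition (a).* The function $\Lambda(s):=\max\{\lambda_{\min},\min\{\lambda_{\max},\sigma(s)/s\}\}$ is nonincreasing, and $\sigma(w_j)/w_j\le\Lambda(w_j)\le\lambda_j$ for $j\ge1$. Lowering $\lambda_j$ to $\Lambda(w_j)$ while keeping $T_j$ preserves (6) and (9). We may thus assume $\lambda_j=\Lambda(w_j)$ for $j\ge1$. Put
$$\Psi(z):=\int_0^z\Lambda\Big(\sqrt{\bar d^{\,2}+u/\gamma}\Big)\,du,\qquad Q:=v+\Psi(p).$$
The function $\Psi$ is concave, with slopes in $[\lambda_{\min},\lambda_{\max}]$. For $z\ge0$ and $\rho\in(0,1]$, it satisfies
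$$\Psi(z)\le\frac{\lambda_jz}{\theta},\qquad \Psi(z)\le\rho^\theta\,\Psi(z/\rho),\qquad \Psi(z)\le\Psi(p_j)+\lambda_j(z-p_j),\tag{15}$$
the last for $j\ge1$. The first inequality holds because $\lambda_{\max}\le\lambda_j/\theta$. The second holds because $z\Psi'(z)\ge\lambda_{\min}z\ge\theta\Psi(z)$, so that $z^{-\theta}\Psi(z)$ is nondecreasing. The third is the tangent inequality at $p_j$; if $w_j<\bar d$, use $p_j=0$ and $\lambda_j\ge\Lambda(\bar d)$.

For $j=0$, Lemma 3 with $a=\lambda_0$ and the first inequality in (15) give $Q\le M(t)/\theta$.

For $j\ge1$, apply Lemma 3 with $a=\lambda_j$, and let $\rho:=\exp(-\mu(t-t_j))$. If $v+\lambda_jp\le b$, then $Q\le b/\theta$. Otherwise $v+\lambda_jp\le\rho(v_j+\lambda_jp_j)$, and (15) together with $\theta\le1$ gives
$$\rho^{-\theta}Q\ \le\ \frac v\rho+\Psi\Big(\frac p\rho\Big)\ \le\ \frac{v+\lambda_jp}{\rho}+\Psi(p_j)-\lambda_jp_j\ \le\ v_j+\Psi(p_j)=Q(t_j,j-1).$$
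By induction on $j$, we obtain $v\le Q\le M(t)/\theta$, which is (14). $\square$

**Proof of Proposition 6.**

*Assumption 1.* Checking the interpolation nodes shows that $\sigma\in\mathcal K_\infty$, that $\sigma(s)\le\frac{11}{15}s$, and that $|x|/200\le H(x)\le|x|/50$. In particular $|f(x,e)|\le|x|$, so $f$ is continuous. Take
$$V=cx^2,\qquad W=|e|,\qquad c=0.01005,\qquad\gamma=0.1005,\qquad L=0.0005,\qquad\eta=10^{-6}.$$
Conditions (2), (4) and the second inequality in (3) are immediate. Since $cm=1.00232$,
$$\langle\nabla V,f\rangle\le ce^2-cmH^2\le ce^2-H^2-\frac{0.00232}{200^2}\,x^2 .$$
This implies the first inequality in (3), because $c<\gamma^2-\eta=0.01009925$ and $\eta c<5.8\cdot10^{-8}=0.00232/200^2$.

*A periodic solution.* Suppose first that $d<13$. Start from $(x,e,\tau,\kappa)=(100,10,0,0)$, and repeat the following cycle with $t_{j+1}=t_j+T_j$.

| $j \bmod 3$ | $\lambda_j$ | $T_j$ | $e(t_j,j)$ | $e(t_{j+1},j)$ |
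|---|---|---|---|---|
| 0 | $10/14$ | 3 | 10 | 13 |
| 1 | $1/13$ | 14 | 1 | 15 |
| 2 | $11/15$ | 3 | 11 | 14 |

The jumps $13\mapsto1$, $15\mapsto11$ and $14\mapsto10$ agree with $h$ and occur outside $E_d$. While $x\in[50,200]$ and $|e|\le15$, the flow is
$$\dot e=1,\qquad \tfrac{d}{dt}x^2=e^2-m .$$
A cycle lasts 20 time units and $|e^2-m|\le126$, so $|x^2-10^4|\le2520$ throughout the cycle. Thus $x$ stays in $[50,200]$, and $e$ follows the table. Over one cycle, $x^2$ changes by
$$\frac{(13^3-10^3)+(15^3-1^3)+(14^3-11^3)}3-20m=\frac{5984}{3}-\frac{5984}3=0 .$$
Hence $(x,e)$ is periodic.

*The transmission rule.* We have $\lambda_j=\sigma(w_j)/w_j$ for $j\ge1$, and $\sigma(10)/10<1/10<\lambda_0$. By (5) and $\gamma+L=0.101$,
$$\mathcal T(\lambda)\ge\frac2{0.101}\arctan\frac{1-\lambda}{1+\lambda}.$$
Moreover,
$$\arctan\tfrac67=\tfrac\pi4-\arctan\tfrac1{13}>\tfrac\pi4-\tfrac1{13}>0.708,\qquad \arctan\tfrac2{13}>\tfrac2{13}-\tfrac13\big(\tfrac2{13}\big)^3>0.152 .$$
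Therefore $\mathcal T(1/13)>14$ and $\mathcal T(10/14)>\mathcal T(11/15)>3$, so (6) holds.

*Scaling.* The maps $f$, $g$, $h$ and $\sigma$ commute with multiplication of their continuous arguments by 20. Given any $d\ge0$ and any $n$ with $13\cdot20^n>d$, multiplying the above $(x,e)$ by $20^n$ therefore gives an admissible solution with the same $\lambda_j$ and $T_j$. Along it, $x(20k,3k)=100\cdot20^n$ for all $k$. Letting $k\to\infty$ in (7) would force $\delta\ge100\cdot20^n$ for all large $n$, which is impossible. $\square$
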